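# Logarithmic Extra Capacity Suffices for a (1 − 1/e)-Approximation to Monotone Submodular b-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujii's find walk algorithm for monotone submodular b-matching builds an edge set that has half the optimal value but may use twice the capacity of each vertex. We ask how much extra capacity is needed to reach $1-1/\mathrm e$, the optimal ratio for a single matroid.

We show that a logarithmic additive term is enough. For any multigraph with $m$ edges and capacities at most $b$, a randomized algorithm with $\mathrm O(b^2m\log m)$ value queries obtains $1-1/\mathrm e$ times the optimum in expectation and exceeds each capacity by at most $39+11\ln b$. For matchings, one extra unit gives $1-1/\mathrm e-\epsilon$ in time polynomial in $m$ and $1/\epsilon$.

Some extra capacity is necessary when parallel edges are allowed. If all capacities equal $b$ and must be respected, no algorithm with $\mathrm O(m^k)$ queries achieves $1-1/\mathrm e-1/(500bk)$, even on bipartite multigraphs. In this setting our algorithm achieves $1-1/\mathrm e-\mathrm O(\log b/b)$, so its dependence on $b$ is optimal up to the logarithm.

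## 1 Introduction

A monotone submodular function can be maximized over a matroid within the factor $1-1/\mathrm e$ [3], and no better constant is possible with polynomially many value queries [14]. Much less is known for b-matchings. The local search of Feldman, Naor, Schwartz, Ward [7] achieves $1/2-\epsilon$, with a running time whose exponent grows with $1/\epsilon$. Fujii [9] accelerated one case of it by randomization and obtained $2/5-\epsilon$.

Relaxation and rounding does better when all capacities equal a large number $b$. The contention resolution framework of Chekuri, Vondrák, Zenklusen [5], used with an optimal scheme for uniform matroids [11], gives $1-1/\mathrm e-\mathrm O(1/\sqrt b)$. The loss reflects the fluctuations of order $\sqrt b$ in the degrees of independently sampled edges. We know of no better published rate.

Our question comes from the other algorithm in [9], the find walk algorithm. It constructs a set with degrees at most $2b$ and at least half the optimal value, and loses another factor of two by splitting this set into feasible ones. Suppose that we may keep an overfull set. How overfull must it be to have $1-1/\mathrm e$ times the value of the best b-matching?

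Additive violations of degree bounds are familiar for linear objectives, as in the spanning tree theorem of Singh, Lau [15]. For submodular matchings, Chekuri, Rohwedder, Singer, Vondrák, Zenklusen [4] recently relaxed a different requirement, a lower bound on cardinality, and obtained $1/2-\epsilon$. We give three results on relaxing the capacities.

The first concerns matchings. A randomized find walk algorithm rounds a fractional matching without loss in expectation, using one extra unit of capacity (Theorem 3.2).

The second is the main result. For arbitrary capacities at most $b$, the ratio $1-1/\mathrm e$ is attained with $39+11\ln b$ extra units and $\mathrm O(b^2m\log m)$ queries (Theorem 5.1). When all capacities equal $b$, deleting the excess leaves a feasible $(1-1/\mathrm e-\mathrm O(\log b/b))$-approximation (Corollary 5.2). This improves on contention resolution for all sufficiently large $b$.

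The third is a lower bound for bipartite multigraphs with all capacities equal to $b$. Without extra capacity, an algorithm with $\mathrm O(m^k)$ queries falls short of $1-1/\mathrm e$ by $\Omega(1/(bk))$ (Theorem 6.1). Hence the ratio $1-1/\mathrm e$ is impossible in polynomial time for every $b$, and the extra unit in the first result cannot be removed.

## 2 Preliminaries

### 2.1 Monotone Submodular Functions

Throughout, $f:2^E\to\mathbb R_{\ge0}$ is monotone and submodular with $f(\emptyset)=0$. We write $f_A(S)=f(A\cup S)-f(A)$. The multilinear extension $F(x)$ is the expected value of $f$ on a set containing each $e$ independently with probability $x_e$. We use two standard facts.

**Lemma 2.1.** If a random subset $R$ of $S$ contains each element with probability at least $p$, then $\mathbb E f(R)\ge pf(S)$.

*Proof.* For $S=\{e_1,e_2,\dots\}$, take expectations in $f(R)\ge\sum_{e_i\in R}f_{\{e_1,\dots,e_{i-1}\}}(e_i)$. □

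**Lemma 2.2.** ([3]) Let $Q\subseteq[0,1]^E$ be a down-closed polytope over which linear functions can be maximized in polynomial time. In time polynomial in $|E|$ and $1/\epsilon$, one can find a random $x\in Q$ such that $\mathbb E F(x)\ge(1-1/\mathrm e-\epsilon)f(S)$ whenever $\mathbf 1_S\in Q$.

### 2.2 b-matching Constraints

Let $G=(V,E)$ be a multigraph with $m$ edges and no loops or isolated vertices. Let $E_v$ be the set of edges at $v$, and put $\delta_S(v)=|S\cap E_v|$. Each vertex has an integer capacity $b_v$ with $1\le b_v\le b$, and we may assume $b\le m$. A set $S$ is a *b-matching* if $\delta_S(v)\le b_v$ for all $v$.

We denote an optimal b-matching by $S^*$. Solutions that use extra capacity are also compared with $S^*$. Let
$$P=\{x\in\mathbb R_{\ge0}^E : x(E_v)\le b_v\text{ for all }v\in V\}.$$

The graph is given explicitly, and $f$ may be queried on any set, feasible or not. We assume exact real arithmetic.

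## 3 The Unsplit Find Walk Algorithm

Growing walks is due to Drake, Hougardy [6]. It was carried over to b-matchings by Mestre [12] and to submodular functions by Fujii [9]. We omit the final splitting and give every vertex $L$ turns, regardless of its capacity.

**Algorithm 1** Unsplit Find Walk$(L)$

1. Set $S:=\emptyset$.
2. If no edge remains, return $S$. Otherwise let $u$ be a vertex with a remaining edge.
3. The vertex $u$ takes a turn: it picks at most one remaining edge at $u$ and moves it to $S$. If this is its $L$-th turn, delete all remaining edges at $u$.
4. If an edge $(u,v)$ was picked and $v$ has a remaining edge, set $u:=v$ and go to line 3. Otherwise go to line 2.

A walk can enter $v$ only before the $L$-th turn of $v$, and every entry except possibly the last is followed at once by a turn of $v$. So $v$ is entered at most $L$ times, and $\delta_S(v)\le2L$.

We consider two rules for line 3. Under Fujii's *greedy rule*, $u$ picks an edge maximizing $f_S(e)$. His charging argument then gives bounds on the remaining marginal values, which we need later.

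**Theorem 3.1.** With the greedy rule, Algorithm 1 makes $\mathrm O(Lm)$ queries and yields a set $S_0$ with degrees at most $2L$ and numbers $y_v\ge0$ such that $f(S_0)\ge L\sum_vy_v$ and $f_{S_0}(e)\le\max\{y_u,y_v\}$ for every edge $e=(u,v)$.

*Proof.* Let $y_v$ be the marginal value of the edge picked in the $L$-th turn of $v$, or zero if there is no such turn. That edge was available in all earlier turns of $v$, so by submodularity each of them gained at least $y_v$. This proves the first inequality. An edge $e\notin S_0$ was deleted in the $L$-th turn of an endpoint $u$, when its marginal value was at most $y_u$. This proves the second. □

The *random rule* uses $L=1$ and a vector $x\ge0$ with $x(E_v)\le1$ for all $v$. The vertex $u$ picks the remaining edge $e\in E_u$ with probability $x_e$, and picks nothing with the probability left over.

**Theorem 3.2.** With the random rule, Algorithm 1 returns a set $S$ with degrees at most two and $\mathbb E f(S)\ge F(x)$. Hence, for $b=1$, one extra unit of capacity gives expected value at least $(1-1/\mathrm e-\epsilon)f(S^*)$ in time polynomial in $m$ and $1/\epsilon$.

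*Proof.* Consider $\mathbb E_R f(S\cup R)$, where $R$ contains each remaining edge $e$ independently with probability $x_e$. This quantity starts at $F(x)$ and ends at $f(S)$.

A turn of $u$ replaces the independent choices of the remaining edges at $u$ by mutually exclusive ones. Condition on the set $A$ of all other edges of $S\cup R$. The exclusive choice adds exactly $\sum_e x_ef_A(e)$ in expectation, and the independent choice adds at most this much by submodularity. So the quantity does not decrease in expectation. The last statement follows from Lemma 2.2 with $Q=P$. □

## 4 The Random Walk Local Search

Like the randomized local search of [9], the procedure in this section makes exchanges along alternating paths. It finds them by random walks guided by a fractional solution, in the spirit of Goel, Kapralov, Khanna [10]. We analyze it with the potential of Filmus, Ward [8].

In this section we are given $x\in P$ and numbers $y_v\ge0$. Each edge has one endpoint designated as its *head* and the other as its *tail*, and parallel edges have the same head. We assume that
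$$f(e)\le c_e:=y_{\mathrm{head}(e)}\quad\text{for all }e\in E,$$
and we put $Y=\sum_vy_v$.

A *bundle* $\tau$ is the set of all edges between two given vertices. We ignore bundles with $x(\tau)=0$. A *token* is a copy of a bundle, and a *configuration* $X$ is a finite collection of distinguishable tokens. Bundles and tokens inherit the value $c$ of their edges, and $c(X)$ is the sum over the tokens of $X$.

For $t\in[0,1]$, form a random edge set $R_t(X)$ as follows. Independently, each token is kept with probability $t$, and a kept token of $\tau$ becomes the edge $e\in\tau$ with probability $x_e/x(\tau)$. Define
$$F_t(X)=\mathbb E f(R_t(X)),\qquad g(X)=\int_0^1\frac{\mathrm e^{t-1}}{t}F_t(X)\,dt,$$
$$W_e(X)=\int_0^1\mathrm e^{t-1}\,\mathbb E f_{R_t(X)}(e)\,dt .$$
For a bundle $\tau$, or a token of it, put $W_\tau=\sum_{e\in\tau}x_eW_e/x(\tau)$. Finally, let $Z(X)=\sum_{i\in X}W_i(X-i)$.

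**Lemma 4.1.** The following hold for every configuration $X$.

(a) $g(X+\tau)-g(X)=W_\tau(X)$. This quantity lies in $[0,c_\tau]$ and does not increase when tokens are added to $X$.

(b) $F_1(X)=Z(X)+\int_0^1\mathrm e^{t-1}F_t(X)\,dt$.

(c) For each $i\in X$, we have $\sum_{j\in X-i}\bigl[W_j(X-i-j)-W_j(X-j)\bigr]\le c_i$.

*Proof.* Part (a) follows from the definitions and submodularity. Differentiating in the keeping probability of each token gives $Z(X)=\int_0^1\mathrm e^{t-1}\frac{d}{dt}F_t(X)\,dt$, and integration by parts gives (b).

For (c), put $U=X-i$. Each summand is a second difference of $g$, so it also equals $W_i(U-j)-W_i(U)$. Let $\varphi_U(t)$ be the expected marginal value, over $R_t(U)$, of a random edge of the token $i$. Multilinearity in the keeping probabilities gives
$$\sum_{j\in U}\bigl[\varphi_{U-j}(t)-\varphi_U(t)\bigr]=-t\varphi_U'(t).$$
Since $\varphi_U$ is nonincreasing, the sum in (c) is $\int_0^1t\mathrm e^{t-1}(-\varphi_U'(t))\,dt\le\varphi_U(0)\le c_i$. □

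We now describe the search. Write $x(\tau)=\lfloor x(\tau)\rfloor+\zeta_\tau$. The configuration always contains $\lfloor x(\tau)\rfloor$ *fixed* tokens of $\tau$. Its other tokens are *movable*. They lie on an auxiliary bipartite graph whose edges are the bundles with $\zeta_\tau>0$. The *load* $\lambda(a)$ of a node $a$ of this graph is the sum of $\zeta_\tau$ over its bundles.

- All these bundles with head $u$ meet at one *head node* $a$. We set $\mathrm{cap}(a)=\lceil\lambda(a)\rceil$. The *level* of this node and of its bundles is the largest power of two $\Lambda\le\mathrm{cap}(a)$.
- All bundles with tail $v$ and level $\Lambda$ meet at one *tail node* $a$, also of level $\Lambda$. We set $\mathrm{cap}(a)=\lceil\lambda(a)\rceil+1$.

The auxiliary graph is simple, and each of its components lies in one level. Let $d_X(a)$ be the number of movable tokens at $a$. We call $X$ *valid* if $d_X(a)\le\mathrm{cap}(a)$ for all nodes.

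For a valid $X$, define a random walk, during which $X$ does not change. From a head node $a$, it follows each movable token at $a$ with probability $1/\mathrm{cap}(a)$; this is a *removal step*. From a tail node $a$, it follows each bundle $\tau$ at $a$ with probability $\zeta_\tau/\mathrm{cap}(a)$; this is an *addition step*. With the probability left over, it stops. The *starting weights* are
$$\sigma(a)=\begin{cases}\mathrm{cap}(a)-\lambda(a)&\text{at a head node},\\ \mathrm{cap}(a)-d_X(a)&\text{at a tail node}.\end{cases}$$

Erasing loops decomposes a walk into directed simple cycles and at most one simple path. We call these its *pieces*. To *apply* a piece, delete the tokens of its removal steps and create a movable token for each of its addition steps.

Let $\Omega=\sum_a\mathrm{cap}(a)$. At every tail node the walk stops with probability at least $1/(b+1)$, so its length $\ell$ satisfies $\Pr[\ell\ge2r]\le(b/(b+1))^r$. We can therefore fix an integer $M$, polynomial in $m$, such that
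$$\Omega\cdot\mathbb E[\ell\,\mathbf 1_{\ell>M}]\le 1/2\tag{1}$$
for every valid $X$ and every starting node.

The algorithm returns $X$ and a second configuration $T$, which is used only for measuring marginal values. If the auxiliary graph is empty, it returns the fixed tokens and $T=\emptyset$.

**Algorithm 2** Random Walk Local Search$(x)$

1. Let $X$ consist of the fixed tokens. Choose $I$ uniformly from $\{0,\dots,2b\Omega M-1\}$.
2. Repeat $I$ times:
   - Start a walk at $a$ with probability $\sigma(a)/\Omega$. With the probability left over, do nothing.
   - If the walk has length at most $M$, choose $r$ uniformly from $\{1,\dots,M\}$ and apply its $r$-th piece, if there is one.
3. For each node $a$, of level $\Lambda$, run a Poisson number of walks from $a$, with mean $\sigma(a)\cdot2\ln\Lambda/\Lambda$. All these choices are independent. Let $T$ contain a token for each of their addition steps.
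4. Return $(X,T)$.

**Theorem 4.2.** Algorithm 2 makes no queries and runs in expected polynomial time. At most $b_v+3+2\log_2b$ tokens of $X$ are incident to each vertex $v$. Moreover,
$$\mathbb E\,c(T)\le4Y\ln b,\qquad \mathbb E\sum_{e}x_eW_e(X+T)\le\mathbb E Z(X)+5Y .$$

*Proof.* We begin with the degrees. Applying a piece changes $d_X$ only at the two ends of a path. It increases $d_X$ only at a tail node where the walk started or a head node where it stopped. In both cases $d_X(a)<\mathrm{cap}(a)$ held before, so $X$ stays valid. A vertex has at most one head node and at most $1+\log_2b$ tail nodes. Their capacities exceed their loads by at most one and two, respectively, which gives the degree bound.

Next, we establish three properties of the walk. Fix a valid $X$ and a level $\Lambda$. Write $\mathbb E^*=\sum_a\sigma(a)\mathbb E_a$, where $a$ ranges over the nodes of this level and $\mathbb E_a$ refers to the walk from $a$.

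- **(W1)** Under $\mathbb E^*$, each movable token of the level is used by one removal step, and each bundle $\tau$ of the level by $\zeta_\tau$ addition steps.
- **(W2)** Given the walk up to and including a removal step, each token is used by at most $1/\Lambda$ later removal steps in expectation.
- **(W3)** Given the walk up to and including an addition step, each bundle $\tau$ is used by at most $2\zeta_\tau/\Lambda$ later addition steps in expectation.

Let $K$ be the transition matrix of the walk. Since the walk stops almost surely, the vector of weighted expected numbers of visits is the unique solution of $\nu=\sigma+\nu K$. The vector $\nu=\mathrm{cap}$ solves this equation, which proves (W1).

At a tail node $a$, the walk moves to a given head node with probability at most $1/\mathrm{cap}(a)$, because the auxiliary graph is simple and $\zeta_\tau<1$. It stops with probability at least $1/\mathrm{cap}(a)$. As it stops only once, a walk now at a tail node visits any given head node at most once in expectation. Head nodes have capacity at least $\Lambda$, so (W2) follows.

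Consequently, a walk now at a head node visits any given head node at most twice in expectation, counting the present visit. It then uses each token at most $2/\Lambda$ times, and so visits a tail node $a$ at most $2\,\mathrm{cap}(a)/\Lambda$ times, in expectation. This proves (W3).

Let $Y_\Lambda$ be the sum of $y_u$ over the vertices whose head node has level $\Lambda$. These nodes have capacity less than $2\Lambda$. Hence, summing over the movable tokens $j$ and the bundles $\tau$ of the level,
$$\sum_jc_j\le2\Lambda Y_\Lambda,\qquad\sum_\tau\zeta_\tau c_\tau\le2\Lambda Y_\Lambda.\tag{2}$$
By (W1) and (2), the part $T_\Lambda$ of $T$ in this level satisfies $\mathbb E\,c(T_\Lambda)\le4Y_\Lambda\ln\Lambda$. This proves the bound on $\mathbb E\,c(T)$.

Define the *benefit* $B$ of a walk as the sum, over its pieces $C$, of the change in $g$ when $C$ alone is applied to $X$. If $C$ adds $C^+$ and removes $C^-$, Lemma 4.1(a) gives $B\ge B^+-B^-$, where
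$$B^+=\sum_C\bigl[g(X+C^+)-g(X)\bigr],\qquad B^-=\sum_C\bigl[g(X)-g(X-C^-)\bigr].$$

We first bound $B^-$. Let $r_1,r_2,\dots$ be the tokens of the removal steps, with repetitions, and let $U_l=\{r_1,\dots,r_l\}$. For a movable token $j$, put
$$\Delta_l(j)=W_j(X-U_l-j)-W_j(X-U_{l-1}-j)\ge0$$
if $j\notin U_l$, and $\Delta_l(j)=0$ otherwise.

In each piece, remove the tokens in the order of their first appearance in the whole walk. If $j$ first appears as $r_p$, then removing it in any piece costs at most
$$W_j(X-U_p)=W_j(X-j)+\sum_{l<p}\Delta_l(j).$$
Summing over all removal steps gives
$$B^-\le\sum_lW_{r_l}(X-r_l)+\sum_l\sum_{l'>l}\Delta_l(r_{l'}).$$
The function $\Delta_l$ is known after the $l$-th removal step. It vanishes if $r_l\in U_{l-1}$. Otherwise $\sum_j\Delta_l(j)\le c_{r_l}$, by Lemma 4.1(c) applied to $X-U_{l-1}$. Let $Z_\Lambda$ be the part of $Z(X)$ due to the movable tokens of the level. Then (W1), (W2) and (2) give
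$$\mathbb E^*B^-\le Z_\Lambda+\frac1\Lambda\sum_jc_j\le Z_\Lambda+2Y_\Lambda.\tag{3}$$

We next bound $\Gamma:=\mathbb E^*B^+\ge0$. For a configuration $U$, put $\omega(U)=\sum_\tau\zeta_\tau W_\tau(X+U)$, summing over the bundles of the level. Let $a_1,a_2,\dots$ be new tokens for the addition steps of the walk. Let $A_l$ consist of the first $l$ of them, and $A$ of all of them. For a fixed $U$, put
$$\Delta'_l(\tau)=W_\tau(X+U+A_{l-1})-W_\tau(X+U+A_l)\ge0.$$
Adding the tokens of each piece in the order of the walk, we get
$$B^+\ge\sum_lW_{a_l}(X+U+A_{l-1})=\sum_lW_{a_l}(X+U)-\sum_l\sum_{l'>l}\Delta'_l(a_{l'}).$$
Apply (W1) to the first sum and (W3) to the second. The second then telescopes, and
$$\Gamma\ge\omega(U)+\frac2\Lambda\,\mathbb E^*\bigl[\omega(U+A)-\omega(U)\bigr].\tag{4}$$

Now let independent walks start from each node $a$ of the level at the times of a Poisson process of rate $\sigma(a)$. Let $U(s)$ collect their added tokens up to time $s$, and put $h(s)=\mathbb E\,\omega(U(s))$. Averaging (4) over $U=U(s)$ gives
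$$\Gamma\ge h(s)+\frac2\Lambda h'(s).$$
Thus $\mathrm e^{\Lambda s/2}(h(s)-\Gamma)$ is nonincreasing, and $h(s)\le\Gamma+\mathrm e^{-\Lambda s/2}h(0)$. By (2), $h(0)\le2\Lambda Y_\Lambda$. At $s=2\ln\Lambda/\Lambda$, the configuration $U(s)$ is distributed as $T_\Lambda$. Therefore
$$\Gamma\ge\mathbb E\,\omega(T_\Lambda)-2Y_\Lambda\ge\mathbb E\,\omega(T)-2Y_\Lambda.\tag{5}$$

Let $\beta(X)$ be the sum of $\mathbb E^*B$ over all levels. Combine (3) and (5), sum over the levels, and use $W_i(X-i)\ge W_i(X+T)$ for each fixed token $i$. We obtain
$$\beta(X)\ge\mathbb E_T\sum_ex_eW_e(X+T)-Z(X)-4Y,\tag{6}$$
where $T$ is generated from $X$ by line 3.

Finally, we show that the output satisfies $\mathbb E\beta(X)\le Y$. A walk of length $\ell$ has benefit at most $\ell Y$. By (1), one repetition of line 2 therefore changes $g$ by at least $(\beta(X)-Y/2)/(\Omega M)$ in expectation.

A valid configuration has at most $\lceil x(E_u)\rceil\le b$ tokens with head $u$, so $0\le g(X)\le bY$. Averaged over the $2b\Omega M$ values of $I$, the expected change in the next repetition telescopes to at most $Y/(2\Omega M)$. Hence $\mathbb E\beta(X)\le Y$, and (6) completes the proof. □

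## 5 The Extra Capacity Algorithm

We first run the find walk algorithm, which bounds the marginal values and collects enough value to pay for the error terms in Theorem 4.2. Bounding marginal values by a greedy first phase is an idea of Buchbinder, Feldman, Schwartz [2]. We then choose $x$ by entropic mirror ascent [1]. Gradient methods for the Filmus–Ward potential appear in Zhang, Deng, Chen, Hu, Yang [17]. Here the gradient is measured at the output of Algorithm 2 rather than at $x$.

We use the weighted divergence
$$D(p,x)=\sum_ec_e\Bigl(p_e\ln\frac{p_e}{x_e}-p_e+x_e\Bigr).$$

**Algorithm 3** Extra Capacity Algorithm

1. Obtain $S_0$ and $y$ from Theorem 3.1 with $L=\lceil17+4\ln b\rceil$. Put $f'=f_{S_0}$.
2. Let the head of each edge be its endpoint with larger $y$, breaking ties by a fixed order of $V$. Discard the edges with $c_e=0$. If none remain, return $S_0$.
3. Set $\eta=1/(2b)$, $J=\lceil4b^2(1+\ln m)\rceil$, and $x^1_e=1/m$ for all remaining $e$.
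4. For $j=1,\dots,J$:
   - Obtain $(X^j,T^j)$ from Algorithm 2 applied to $x^j$.
   - Draw $t\in[0,1]$ with density $\mathrm e^{t-1}/(1-1/\mathrm e)$, and draw $R=R_t(X^j+T^j)$.
   - For all $e$, set $w^j_e=(1-1/\mathrm e)f'_R(e)$ and $\tilde x_e=x^j_e\exp(\eta w^j_e/c_e)$.
   - Let $x^{j+1}$ minimize $D(p,\tilde x)$ over $p\in P$.
5. Choose $j$ uniformly from $\{1,\dots,J\}$ and return $S_0\cup R_1(X^j)$, drawing edges according to $x^j$.

**Theorem 5.1.** For any multigraph with capacities $b_v\le b$, Algorithm 3 returns a set $S$ with $\mathbb E f(S)\ge(1-1/\mathrm e)f(S^*)$ that always satisfies
$$\delta_S(v)\le b_v+39+11\ln b\quad\text{for all }v\in V.$$
It makes $\mathrm O(b^2m\log m)$ value queries. Its other work consists of $\mathrm O(b^2\log m)$ explicit convex programs and an expected polynomial number of operations.

*Proof.* By Theorems 3.1 and 4.2, each capacity is exceeded by at most $2L+3+2\log_2b\le39+11\ln b$. Line 1 makes $\mathrm O(Lm)$ queries, and each round of line 4 makes $\mathrm O(m)$.

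We turn to the value. The quantities of Section 4 now refer to $f'$, which satisfies $f'(e)\le c_e$ by Theorem 3.1. Let $O$ be $S^*$ without the discarded edges, and put $o=\mathbf 1_O$. Discarded edges have zero value under $f'$, so $f'(O)\ge f(S^*)-f(S_0)$. In particular, the claim holds if the algorithm returns in line 2.

Every $x\in P$ satisfies $\langle c,x\rangle\le bY$. The Pythagorean inequality for Bregman projections and the bound $\mathrm e^s\le1+s+s^2$ on $[0,1]$ give
$$D(o,x^{j+1})\le D(o,\tilde x)\le D(o,x^j)-\eta\langle o-x^j,w^j\rangle+\eta^2bY.$$
Since $D(o,x^1)\le bY(1+\ln m)$ and $D\ge0$, summing over $j$ yields
$$\frac1J\sum_j\langle o-x^j,w^j\rangle\le\frac{bY(1+\ln m)}{\eta J}+\eta bY\le Y.$$
Given $x^j$, $X^j$ and $T^j$, the expectation of $w^j_e$ is $W_e(X^j+T^j)$. Let $(X,T)$ be the pair from the round chosen in line 5. By Theorem 4.2,
$$\mathbb E\sum_{e\in O}W_e(X+T)\le\mathbb E Z(X)+6Y.\tag{7}$$

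On the other hand, $\sum_{e\in O}f'_R(e)\ge f'(O)-f'(R)$ for every set $R$, and $F_t(X+T)\le F_t(X)+t\,c(T)$. Using Lemma 4.1(b) and $\int_0^1t\mathrm e^{t-1}dt=1/\mathrm e$, we get
$$\sum_{e\in O}W_e(X+T)\ge(1-1/\mathrm e)f'(O)-F_1(X)+Z(X)-c(T)/\mathrm e.$$
Together with (7) and the bound on $\mathbb E\,c(T)$, this gives
$$\mathbb E F_1(X)\ge(1-1/\mathrm e)f'(O)-\frac{6\mathrm e+4\ln b}{\mathrm e}\,Y.$$
The subtracted term is at most $LY/\mathrm e\le f(S_0)/\mathrm e$. Therefore
$$\mathbb E f(S)=f(S_0)+\mathbb E F_1(X)\ge(1-1/\mathrm e)\bigl(f(S_0)+f'(O)\bigr)\ge(1-1/\mathrm e)f(S^*).\qquad\square$$

**Corollary 5.2.** If all capacities equal $b$, the same resources suffice to find a b-matching of expected value at least
$$\Bigl(1-\frac1{\mathrm e}\Bigr)\Bigl(1-\frac{78+22\ln b}{b}\Bigr)f(S^*).$$

*Proof.* Let each vertex with $\delta_S(v)>b$ mark a uniformly random set of $\delta_S(v)-b$ of its edges, and delete all marked edges. An edge is marked by a given endpoint with probability at most $(39+11\ln b)/b$. Apply Lemma 2.1. □

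## 6 The Query Lower Bound

We combine two known ways of hiding an optimal solution. One is the planted set of Nemhauser, Wolsey [14]. The other is the smoothed symmetric function of Mirrokni, Schapira, Vondrák [13], developed further in [16]. The additional loss comes from even cycles: using half of the odd positions of a cycle wastes capacity, and avoiding this waste loses value.

We start with the planted functions. Let $O$ be a subset of a ground set $U$, with $|O|=K>k$, and put $\kappa=k/K$. Let $\psi(p)=\mathrm e^{-p}$ on $[0,\kappa]$ and $\psi(p)=\mathrm e^{-\kappa}(1+\kappa-p)$ on $[\kappa,1]$. For $S\subseteq U$, define
$$H(S)=\min\Bigl\{1,\frac{1-\mathrm e^{-|S\setminus O|/K}\,\psi(|S\cap O|/K)}{1-\kappa}\Bigr\},\qquad\bar H(S)=\min\Bigl\{1,\frac{1-\mathrm e^{-|S|/K}}{1-\kappa}\Bigr\}.$$
Elements outside $U$ are ignored. Since $\psi$ is positive, decreasing and convex, $H$ is monotone and submodular. Also $H(\emptyset)=0$ and $H(O)=1$. Since $\psi(p)\le\mathrm e^{-p}$,
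$$H(S)=\bar H(S)\quad\text{if }|S\cap O|\le k\text{ or }|S|\ge K\ln(K/k).\tag{8}$$
The inequality $\min\{1,z/(1-\kappa)\}\le z+\kappa$ gives
$$\bar H(S)\le1-\mathrm e^{-|S|/K}+\kappa.\tag{9}$$

Next, put $\theta=1/100$ and define, on $[0,1]^2$,
$$\Psi(p,q)=1-\Bigl(1-\frac{p+q}2\Bigr)^2+\frac14\max\{0,|p-q|-\theta\}^2.$$
Its derivative in $p$ is the median of $1-q-\theta/2$, $1-(p+q)/2$ and $1-q+\theta/2$. This is nonnegative and nonincreasing in both arguments, and the same holds for the derivative in $q$. Hence $\Psi(h_1,h_2)$ is monotone and submodular whenever $h_1$ and $h_2$ are monotone submodular functions with values in $[0,1]$.

**Theorem 6.1.** Fix integers $b,k\ge1$. No randomized algorithm that makes $\mathrm O(m^k)$ value queries finds a b-matching of expected value at least
$$\Bigl(1-\frac1{\mathrm e}-\frac1{500bk}\Bigr)f(S^*)$$
for every monotone submodular $f$ on every bipartite multigraph with all capacities equal to $b$.

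*Proof.* Let $\ell=100k$ and $\mu=10/\ell$. Let the integer $\Delta$ tend to infinity, and put $N=\lceil\ln^2\Delta\rceil$.

Take $N$ disjoint cycles of length $2\ell$, and call the edge positions on each cycle alternately odd and even. A *group* consists of $\Delta$ parallel edges. Each odd position carries one group of kind 1. Each even position carries one group of kind 2 and $b-1$ groups of kind 3. Thus $m=(b+1)N\ell\Delta$.

Independently, plant a uniformly random edge in each group and choose a uniformly random $s_i\in\{1,2\}$ for each cycle $i$. Let $O$ consist of the planted edges of kinds $s_i$ and 3 in each cycle $i$. It is a b-matching. We use the following planted functions.

- $H_{i,s}$, for $s=1,2$, is defined on the edges of kind $s$ in cycle $i$. Its hidden set consists of their $\ell$ planted edges.
- $H_{12}$ is defined on all edges of kinds 1 and 2. Its hidden set consists of the $N\ell$ such edges in $O$.
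- $H_3$ is defined on all edges of kind 3. Its hidden set consists of their $(b-1)N\ell$ planted edges. It is omitted if $b=1$.

The objective is
$$f=(1-\mu)H_{12}+(b-1)H_3+\mu\,\Psi\Bigl(\frac1N\sum_iH_{i,s_i},\ \frac1N\sum_iH_{i,3-s_i}\Bigr).$$
It is normalized, monotone, submodular and at most $b$. Moreover,
$$f(O)\ge b-\mu\theta/2=b-0.05/\ell.$$

First, we show that the algorithm cannot distinguish $f$ from the deterministic function
$$\bar f=(1-\mu)\bar H_{12}+(b-1)\bar H_3+\mu(1-r^2),\qquad r=1-\frac1{2N}\sum_i(\bar H_{i,1}+\bar H_{i,2}).$$
Fix a set $S$. By (8), a planted function differs from its barred version on $S$ only if $S$ has fewer than $K\ln K$ edges in its ground set and $k+1$ of them are planted. This has probability at most $(K\ln K/\Delta)^{k+1}$, where $K\le bN\ell$.

The differences $\bar H_{i,s_i}(S)-\bar H_{i,3-s_i}(S)$ are independent, have mean zero, and lie in $[-1,1]$. By Hoeffding's inequality, their average exceeds $\theta$ in absolute value with probability at most $2\mathrm e^{-\theta^2N/2}$. Hence
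$$\Pr[f(S)\ne\bar f(S)]\le\Delta^{-k-1}(\ln\Delta)^{\mathrm O(1)}.$$
Fix the random bits of the algorithm and run it on $\bar f$. By a union bound, with probability $1-o(1)$ the functions $f$ and $\bar f$ agree on all its queries and on its output. Its expected value on $f$ is therefore at most the maximum of $\bar f$ over b-matchings, plus $o(1)$.

Next, we bound this maximum. Suppose a b-matching $S$ has $\alpha_i\ell$, $\beta_i\ell$ and $\gamma_i\ell$ edges of kinds 1, 2 and 3 in cycle $i$. Write $\operatorname{avg}$ for the average over the cycles. From (9) and $1-\mathrm e^{-z}\le1-2/\mathrm e+z/\mathrm e$, we get
$$\bar H_{12}(S)\le1-\frac2{\mathrm e}+\frac{\operatorname{avg}(\alpha_i+\beta_i)}{\mathrm e}+o(1),$$
$$(b-1)\bar H_3(S)\le(b-1)\Bigl(1-\frac2{\mathrm e}\Bigr)+\frac{\operatorname{avg}\gamma_i}{\mathrm e}+o(1).$$

Put $d(z)=\mathrm e^{1/2-z}-3/2+z$. This convex function is nonnegative and is at least $1/10$ at every integer. By (9), $2r\ge\operatorname{avg}(\mathrm e^{-\alpha_i}+\mathrm e^{-\beta_i})-1/50$. Together with $r^2\ge2r\mathrm e^{-1/2}-1/\mathrm e$, this gives
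$$1-r^2\le1-\frac2{\mathrm e}+\frac{\operatorname{avg}(\alpha_i+\beta_i-d(\alpha_i))}{\mathrm e}+0.0122.$$
Adding the three bounds with their weights, we obtain
$$\bar f(S)\le b\Bigl(1-\frac2{\mathrm e}\Bigr)+\frac{\operatorname{avg}\bigl(\alpha_i+\beta_i+\gamma_i-\mu d(\alpha_i)\bigr)}{\mathrm e}+\frac{0.122}\ell+o(1).\tag{10}$$

We claim that every term of this average is at most $b-1/\ell$. Let $a_1,\dots,a_\ell$ be the numbers of edges of $S$ at the odd positions of cycle $i$, indexed cyclically. The even position between the $j$-th and the next has at most $b-\max\{a_j,a_{j+1}\}$ edges. So the cycle has at most $b\ell$ edges, and at most $b\ell-1$ unless all $a_j$ are equal. If they are all equal, then $\alpha_i$ is an integer and $\mu d(\alpha_i)\ge1/\ell$. This proves the claim.

By (10), the expected value of the algorithm is at most $b(1-1/\mathrm e)-0.245/\ell+o(1)$. The ratio in the theorem would require at least
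$$\Bigl(1-\frac1{\mathrm e}-\frac{0.2}{b\ell}\Bigr)\Bigl(b-\frac{0.05}\ell\Bigr)\ge b\Bigl(1-\frac1{\mathrm e}\Bigr)-\frac{0.232}\ell,$$
which is impossible for large $\Delta$. □

## 7 Conclusion

On multigraphs with capacities at most $b$, the extra capacity needed to reach $1-1/\mathrm e$ with polynomially many queries lies between $1$ and $39+11\ln b$. With all capacities equal to $b$ and no extra capacity, the loss from $1-1/\mathrm e$ with $\mathrm O(m^k)$ queries, for $k\ge2$, lies between $\Omega(1/(bk))$ and $\mathrm O(\log b/b)$.

We have not determined whether constant extra capacity suffices for all $b$. The logarithm enters our proof twice, through the number of levels and through the size of $T$. Our lower bound relies on parallel edges, and we make no corresponding claim for simple graphs.
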